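# Signaling Across Items in Push and Pull-Based Edge Caching: How Closely the Genie-Aided Cost Can Be Approached

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an edge cache that holds $N$ dynamic items with Poisson updates and requests. Only the back-end database sees the updates, and only the cache sees the requests. Abolhassani, Tadrous, Eryilmaz and Yüksel choose the better of pushing and pulling for each item, and treat a genie that sees both processes as an unreachable benchmark. We show that the genie's cost per item is approached as the catalog grows, because the transmission of one item can signal which other items are stale. For identical items with nondegenerate parameters and a shared random seed, we find the optimal gap per item, with its exact constant, for three kinds of link. With exact push timing the gap has order $N^{-1/2}$. With ordered pushes on a clock of frequency $F$, where $\ln N\ll F\le N$, it has order $\ln\ln N/\ln N$, and we also determine the second term. With no pushes and $b$ control bits on each pull reply, the large-catalog gap has order $2^{-b}$. Each lower bound covers all causal policies for its link.

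## I. Introduction

A cache for dynamic content must balance the cost of fetching new versions against the cost of serving old ones. The ideal moment to fetch is when a request arrives for an item that has become too old. No single node can recognize this moment, since the database does not see the requests and the cache does not see the updates.

Abolhassani et al. [1] study this division of information under the Age-of-Version metric of [2]. They derive the optimal push-based and pull-based policies and combine them by assigning each item to the cheaper one. Their benchmark is a genie that observes both ages and requests. Later work addresses cache capacity [3], learning [4] and broadcast [5], and joint push and pull updating has been studied in goal-oriented communication [6]. To our knowledge, it has not been determined how much of the gap to the genie is unavoidable in a large catalog.

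Several earlier ideas bear on this question. Periodic invalidation reports [7] and invalidations piggybacked on replies [8] are established system designs. Signaling through control actions goes back to Witsenhausen [9]; see [11] for recent work. Hiding a message in a tiny perturbation of an action appears in [10]. Gallager [12] showed that reproducing Poisson arrival times of rate $\lambda$ with small mean delay $\delta$ takes at least about $\ln(1/\lambda\delta)$ nats per arrival, and related timing problems are treated in [13], [14]. Rate–cost tradeoffs for control over a dedicated link are studied in [15]. Our encoder uses the functional representation method of Li and El Gamal [16], [17].

The caching problem has no dedicated link. Every message must travel on a refresh, which has a price and also restarts one of the processes being described. In this work we determine the resulting tradeoff. The sharp results assume a cache that holds every item, identical items, a shared seed, and costs outside a countable exceptional set. The results are organized as follows.

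- In Section II, we describe the model and express the gap to the genie as a sum of nonnegative penalties.
- In Section III, we keep the continuous-time link of [1]. We bound the total gap for arbitrary item rates and show that, for identical items, the optimal gap per item is an explicit constant times $N^{-1/2}$.
- In Section IV, we confine pushes to a clock of frequency $F$, with $\ln N\ll F\le N$. The gap per item still vanishes without any control bits, but only at rate $\ln\ln N/\ln N$. Our bounds agree in their first two terms.
- In Section V, we forbid pushes and let each pull reply carry $b$ bits. As $b$ grows, the optimal large-catalog gap is asymptotic to an explicit constant times $2^{-b}$.
- In Section VI, we compare these limits with the combined policy of [1]. Section VII concludes, and the Appendix proves the theorems.

## II. System Model

**Demand and Generation Dynamics:** Item $n\in\{1,\dots,N\}$ is updated at rate $\lambda_n>0$ and requested at rate $\mu_n>0$, according to independent Poisson processes. In the notation of [1], $\mu_n=\beta p_n$. The cache holds all items. The age $\Delta_n(t)$ counts the updates of item $n$ since its last refresh, and $\Delta_n(0)=0$.

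**Fetching and Aging Costs:** Serving a cached copy of age $k$ costs $c_ak$, where $c_a>0$. A *refresh* is a push by the database or a pull by the cache. It costs $c_f>0$ and instantly delivers the current version and its version number. Each request is answered before any other action at that instant, either from the cache or by an *on-demand* pull of the requested item. All other refreshes are *unsolicited*.

**Available Information:** The database observes the updates and the pulls. The cache observes the requests and whatever it receives. Both know the parameters and share a random seed. A policy gives each side a measurable causal rule, defined for every finite history, such that the expected number of refreshes in a bounded interval is finite. Its cost $C$ is the limit superior of the expected cost per unit time.

**Link Types:** We consider three links.

- *Exact timing.* Pushes may occur at any time, as in [1]. There are no control bits.
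- *Clocked.* At each multiple of $1/F$, the database pushes one ordered, possibly empty, list of items. The cache acts after the list has arrived. There are no control bits.
- *Header.* There are no pushes. Each pull reply carries $b\ge1$ bits chosen by the database.

**Genie-Aided Benchmark:** Fix an item and drop its index. Let $\theta>0$ be the unique solution of
$$\theta+\frac{\mu}{\lambda}\sum_{k\ge0}(\theta-c_ak)^+=c_f, \tag{1}$$
and put $m=\lceil\theta/c_a\rceil$. The item is *expired* when its age is at least $m$. Define
$$v(k)=\frac\mu\lambda\sum_{0\le i<k}(\theta-c_ai)^+ .$$
This function increases from $v(0)=0$ to $c_f-\theta$, which is its value for all $k\ge m$. We assign a *penalty* to each action taken at age $k$.

| Action | Penalty | If $k\ge m$ | If $k<m$ |
|---|---|---|---|
| Serve the cached copy | $(c_ak-\theta)^+$ | $c_ak-\theta$ | $0$ |
| On-demand pull | $c_f-v(k)-\min(c_ak,\theta)$ | $0$ | $\ge\theta-c_a(m-1)$ |
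| Unsolicited refresh | $c_f-v(k)$ | $\theta$ | in $[\theta,c_f]$ |

**Lemma 1.** *Let $R(T)$ be the total penalty in $[0,T]$, and let $C^G=\sum_n\mu_n\theta_n$. Every causal policy, even one with full information, satisfies*
$$C=C^G+\limsup_{T\to\infty}\mathbb E R(T)/T .$$

**Proof.** For one item, consider the accumulated cost plus $v(\Delta(t))$ minus the accumulated penalty. At age $k$, an update increases this quantity by $v(k+1)-v(k)$. A request increases it by $\min(c_ak,\theta)$, however it is answered. An unsolicited refresh leaves it unchanged. Its drift is therefore $\mu(\theta-c_ak)^++\mu\min(c_ak,\theta)=\mu\theta$. Since $v$ is bounded, summing over items proves the claim. ∎

Pulling exactly when an expired item is requested incurs no penalty. Hence $C^G$ is the genie-aided cost of [1, Proposition 2].

**Problem Statement:** The *gap* of a policy is $(C-C^G)/N$. We write $\Gamma^E_N$, $\Gamma^C_{N,F}$ and $\Gamma^H_{N,b}$ for its infimum on the three links. The sharp results use the following assumption.

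**Assumption 1.** All items have the same fixed rates $\lambda$ and $\mu$, and $D:=c_am-\theta>0$.

The condition $D>0$ excludes only the countably many values of $c_f$ for which $\theta/c_a$ is an integer. Under Assumption 1, we put
$$\rho=\Big(\frac m\lambda+\frac1\mu\Big)^{-1},\qquad f(x)=\frac{\lambda^mx^{m-1}e^{-\lambda x}}{(m-1)!},\qquad h=-\int_0^\infty f\ln f .$$
Here $\rho$ is the genie's refresh rate per item, $f$ is the density of the time from a refresh to expiry, and $h$ is its differential entropy.

## III. Edge Caching with Exact Push Timing

To imitate the genie, the cache needs only the set of expired items. In continuous time, the database can convey this whole set through the timing of one push.

**Theorem 1.** *Consider the link with exact timing.*

*(a) For arbitrary positive rates,*
$$\inf C\le C^G+\sqrt{2c_fc_a\textstyle\sum_{n}\lambda_n\mu_n}.$$

*(b) Under Assumption 1, as $N\to\infty$,*
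$$\Gamma^E_N=(1+o(1))\sqrt{\frac{2\theta\rho\mu D}{N}} .$$

**Proof.** The upper bounds use periodic pushes with small time offsets. The lower bound shows that the penalty grows quadratically between unsolicited refreshes. See Appendix B. ∎

The square root has the same origin as in the single-item push cost of [1]. The set of expired items behaves like one extra dynamic item, with update rate $\rho N$, aging cost rate $\mu D$ and fetching cost $\theta$.

The policy needs a timing precision that is exponentially fine in $N$. The next section shows that convergence to the genie does not depend on this idealization.

## IV. Edge Caching with Clocked Pushes

On a clocked link the database can still choose which expired items to push, and in what order.

**Theorem 2.** *Let Assumption 1 hold, and let $F=F(N)$ satisfy $F/\ln N\to\infty$ and $F\le N$. As $N\to\infty$,*
$$\Gamma^C_{N,F}=\frac{\theta\rho}{\ln N}\Big(\ln\ln N+h+\ln\frac{\mu D}{\theta}+o(1)\Big).$$

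**Proof.** We first bound the information that any policy with a small gap must convey, and then construct a code that meets this bound. See Appendix C. ∎

The formula has a simple reading. A push names one of roughly $N$ items, so it buys about $\ln N$ nats for a penalty of $\theta$. Reporting an expiry with mean delay $\delta$ takes about $h-1+\ln(1/\delta)$ nats, and the delay incurs a penalty of about $\mu D\delta$. The theorem says that the optimal gap is
$$\min_{\delta>0}\ \rho\Big[\mu D\delta+\frac{\theta}{\ln N}\Big(h-1+\ln\frac1\delta\Big)\Big]$$
up to $o(1/\ln N)$. Neither silence, nor version numbers, nor guessing by the cache can improve on this.

## V. Pull-Based Edge Caching with Piggybacked Bits

We now let the cache initiate all refreshes, with a short header on each reply. The header may describe any part of the catalog.

**Theorem 3.** *Under Assumption 1, the limit $\Gamma^H_b=\lim_{N\to\infty}\Gamma^H_{N,b}$ exists and equals $\inf_N\Gamma^H_{N,b}$. As $b\to\infty$,*
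$$\Gamma^H_b=(1+o(1))\,\rho\mu D\,e^{h-1}\,2^{-b}.$$
*Moreover, for every $b\ge1$ and every $\delta>0$ with $h-1+\ln(1/\delta)+\lambda\delta<b\ln2$,*
$$\Gamma^H_b\le\rho\mu\,(D\delta+c_a\lambda\delta^2). \tag{2}$$

**Proof.** We apply the information bound and the code developed for Theorem 2 to the stream of headers. See Appendix D. ∎

Asymptotically, each additional bit halves the gap, and no catalog size allows a faster decrease. The header length needed for a given gap stays bounded as $N$ grows, although naming even one item takes $\log_2N$ bits.

## VI. Comparison with Combined Caching

Let $C^{\rm comb}$ be the cost per item of the better of the optimal push and pull policies. By [1, Theorems 1 and 2],
$$C^{\rm comb}=\min\Big\{\min_{k\ge1}\Big(\frac{\mu c_a(k-1)}2+\frac{\lambda c_f}k\Big),\ \lambda c_a\Big(\sqrt{1+\tfrac{2\mu c_f}{\lambda c_a}}-1\Big)\Big\}.$$
Theorems 1 and 2 replace this cost by $\mu\theta$ as $N\to\infty$.

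**Proposition 1.** *Under Assumption 1, $C^{\rm comb}-\mu\theta\ge\Gamma^E_1>0$. The supremum of $C^{\rm comb}/(\mu\theta)$ over such parameters is $2$.*

**Proof.** Push and pull are both single-item policies, which gives the first inequality. Running $N$ copies of a single-item policy gives $\Gamma_1^E\ge\Gamma^E_N$, and the latter is positive for large $N$ by Theorem 1(b).

By (1), pushing at age $m$ costs $\mu\theta(1+\lambda/(m\mu))$, while pulling on every request costs $\mu c_f\le\mu\theta(1+m\mu/\lambda)$. One of these is at most $2\mu\theta$. For $\lambda=\mu$ and $c_f/c_a\to0$, we have $\theta=c_f/2$ and $C^{\rm comb}\sim\mu c_f$. ∎

Since $\Gamma^E_1>0$ and $\Gamma_N^E\to0$, the optimal cost is not additive over items when both sides may act, even though the items are independent.

As an example, take $c_f=1$ and $c_a=0.1$, as in [1], with $\lambda=\mu=1$. Then $\theta=0.32$, $m=4$, $D=0.08$, $\rho=0.2$ and $h\approx2.023$. The combined policy has a gap of about $0.038$. For $b=8$, the value $\delta=0.0111$ is admissible in (2) and gives $\Gamma_8^H<0.0002$. In the large-catalog limit, one byte per reply thus removes more than 99% of the gap.

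## VII. Conclusion

For large catalogs of identical items, the genie-aided cost is the true limit of push and pull-based caching. We have determined how fast it can be approached with exact timing, with clocked pushes, and with piggybacked bits. These results are information-theoretic. The encoder for Theorems 2 and 3 uses a shared seed and an exponential search, and we make no claim about moderate catalog sizes. Efficient codes, sharp constants for unequal items, the case $D=0$, and limited cache capacity remain open.

## Appendix

Assumption 1 is in force except in the proof of Theorem 1(a). We write $K$ for constants that depend only on $\lambda,\mu,c_a,c_f$. Put
$$\kappa=\min\{D,\ \theta-c_a(m-1)\}>0 .$$
Every action that differs from the genie's has penalty at least $\kappa$.

### A. Marks and Cycles

Call item $n$ *marked* at time $t$ if the cache, given the seed and its observations before $t$, would answer a request for $n$ at $t$ with a pull. Marks are predictable and are defined for every policy.

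The refreshes of an item divide $[0,T]$ into *cycles*, the last of which is cut at $T$. By the strong Markov property, we may generate the updates in each cycle $c$ from a separate Poisson process $\Pi_c$, started at the beginning of the cycle. Its $m$-th point $X_c$ has density $f$. Whether cycle $c$ begins by time $T$ is independent of $\Pi_c$, so Wald's identity applies to sums over cycles.

We use three expectations over $[0,T]$, each divided by $NT$:

- $j$, the number of cycles;
- $u$, the number of unsolicited refreshes;
- $w$, the total time that items spend expired and unmarked.

**Lemma 2.** *Every policy satisfies*
$$\frac{\mathbb ER(T)}{NT}\ge\theta u+\mu Dw,\qquad j\ge\rho(1-w). \tag{3}$$
*If only expired items are ever marked or refreshed, then*
$$j\le\rho(1+u/\mu)+O(1/T). \tag{4}$$
*If this condition holds for a subset of the items, (4) holds with $j$ counting only their cycles.*

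**Proof.** The first inequality follows from the penalty table. With the same normalization, the expected unexpired time is at most $jm/\lambda$ by Wald's identity. The expected marked time is the number of on-demand pulls divided by $\mu$, which is $(j-u-1/T)/\mu$. Hence $1\le jm/\lambda+j/\mu+w$.

Under the additional condition, unexpired time and marked time are disjoint. Only the last cycle of an item can end before expiry, so the unexpired time is $jm/\lambda-O(1/T)$. The two times sum to at most $1$, which gives (4). ∎

### B. Proof of Theorem 1

**Upper bounds.** Fix $0<\eta<\tau$ and give each subset of the items a distinct offset in $[0,\eta)$. At time $k\tau$ the database records the set of expired items. It pushes item 1 after the corresponding offset. The cache decodes the set and marks those members that have not been refreshed since $k\tau$. A mark lasts until the next refresh of its item.

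On-demand pulls then have no penalty, and pushes have penalty rate at most $c_f/\tau$. Suppose a cached copy is served at a time $t\in[k\tau+\eta,(k+1)\tau+\eta)$. The item either was unexpired at $k\tau$ or has been refreshed since. Its penalty is therefore at most $c_a$ times its number of updates in $(k\tau,t]$. The total penalty rate is at most
$$\frac{c_f}\tau+c_a\Big(\frac\tau2+\eta\Big)\sum_n\lambda_n\mu_n .$$
Letting $\eta\to0$ and optimizing $\tau$ proves (a).

For (b), take $\eta=\tau^2$ and push a currently expired item instead of item 1. If there is none, nothing needs marking and the push is skipped. Each push now has penalty $\theta$, and (4) holds with $u\le1/(N\tau)$.

Since $f$ has bounded variation, the time from an expiry to the next multiple of $\tau$ has mean $\tau/2+O(\tau^2)$, whenever the cycle starts. Serving expired copies thus incurs expected penalty at most $\mu D\tau/2+O(\tau^2)$ per cycle. The gap is at most
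$$\frac{\theta}{N\tau}+\rho\Big(1+\frac1{\mu N\tau}\Big)\Big(\frac{\mu D\tau}2+O(\tau^2)\Big).$$
Choosing $\tau=\sqrt{2\theta/(\rho\mu DN)}$ gives the upper bound in (b).

**Lower bound.** It suffices to consider policies with gap $r\le K/\sqrt N$. We let $T\to\infty$ first. All $o(\cdot)$ terms refer to $N\to\infty$ and are uniform over these policies.

*Step 1: Expiries occur at a steady rate.* Let $x_k(t)$ be the fraction of items with $\min(\Delta_n(t),m)=k$. Put $\pi_k=\rho/\lambda$ for $k<m$ and $\pi_m=\rho/\mu$, and let $y_k=x_k/\pi_k$. Indices are read modulo $m+1$.

Under the genie's actions, items move from class $k$ to class $k+1$ at total rate $N\rho y_k$. Each such move changes the bounded function $\mathcal L=\sum_kx_k^2/\pi_k$ by $2(y_{k+1}-y_k)/N+O(N^{-2})$. These moves contribute the drift
$$-\rho\sum_k(y_k-y_{k+1})^2+O(1/N).$$
Every departure from the genie's actions alters $\mathcal L$ by a further $O(1/N)$ and has penalty at least $\kappa$. Since $\sum_k\pi_ky_k=\sum_k\pi_k=1$, we also have $(y_{m-1}-1)^2\le(m+1)\sum_k(y_k-y_{k+1})^2$. Therefore
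$$\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E\,(y_{m-1}(t)-1)^2dt=O(1/N+r)=o(1). \tag{5}$$

*Step 2: Windows.* Fix $\epsilon\in(0,1/2)$ and put
$$\gamma=(1-\epsilon)\rho\mu DN,\qquad U=2\sqrt{2\theta/\gamma}.$$
Cut time into consecutive windows $(t_i,t_i+\sigma_i]$. Each ends at its first unsolicited refresh or after time $U$, whichever comes first. The expected number of windows that start before $T$ is $O(\sqrt N\,T)$. Call a window *regular* if $y_{m-1}(t_i)\ge1-\epsilon$.

In an irregular window, $y_{m-1}$ stays below $1-\epsilon/2$ before the endpoint unless $\Omega(\epsilon N)$ updates and requests arrive within time $U$. By Markov's inequality, this exception has conditional probability $O(U/\epsilon)$. Together with (5), this shows that the irregular windows have expected total length $o(1)T$.

*Step 3: Penalty in a regular window.* Condition on the seed, the history up to $t_i$, the requests in $(t_i,t_i+U]$, and the updates in that interval of the items requested there. Before the window ends, the cache receives only replies to on-demand pulls, and the conditioning determines these replies. Its marks thus agree, until the window ends, with fixed functions $a_n:[0,U]\to\{0,1\}$. These are the marks it would use if the database stayed silent, set to zero after its own first unsolicited pull.

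Let $\mathcal S$ be the set of items that have age $m-1$ at $t_i$ and no request in $(t_i,t_i+U]$. Their times $e_n$ to the next update are independent exponentials of rate $\lambda$. For $s\le U$, define
$$\Psi(s)=\sum_{n\in\mathcal S}\mu\int_0^s\big[D(1-a_n(x))\mathbf 1\{e_n\le x\}+\kappa\,a_n(x)\mathbf 1\{e_n>x\}\big]dx .$$
The compensator of the penalties incurred at requests grows by at least $\Psi(\sigma_i)$ during the window.

Whatever the value of $a_n(x)$, the bracket has mean at least
$$\min\{D(1-e^{-\lambda x}),\ \kappa e^{-\lambda x}\}=(1-o(1))D\lambda x .$$
The conditional mean $M$ of $\Psi(s)$ is thus at least $M_0=(1-o(1))|\mathcal S|\lambda\mu Ds^2/2$, and $M_0=O(1)$. The summands are independent and lie in $[0,KU]$, so the variance is at most $KUM$. Hence
$$\mathbb E(M_0-\Psi(s))^+\le\frac{M_0}{M}\,\mathbb E(M-\Psi(s))^+\le\sqrt{KUM_0}=o(1).$$

A regular window starts with at least $(1-\epsilon)\rho N/\lambda$ items of age $m-1$, and on average only $O(\sqrt N)$ items are requested. So, given only the seed and the history at $t_i$, we have $\mathbb E(\gamma s^2/2-\Psi(s))^+=o(1)$ uniformly in $s\le U$. The function $\Psi$ is nondecreasing, and $\gamma s^2/2$ changes by at most $8\theta/k$ over an interval of length $U/k$. Applying the estimate at $k$ equally spaced points and letting $k$ grow slowly gives
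$$\mathbb E\sup_{s\le U}\big(\gamma s^2/2-\Psi(s)\big)^+=o(1). \tag{6}$$
In particular, the estimate holds at the random time $\sigma_i$, however the database chooses it.

*Step 4: Summation.* A window that ends with an unsolicited refresh has a further penalty of at least $\theta$, and $\theta+\gamma\sigma_i^2/2\ge\sqrt{2\theta\gamma}\,\sigma_i$. Any other window has $\sigma_i=U$ and $\gamma\sigma_i^2/2=\sqrt{2\theta\gamma}\,\sigma_i$. Summing over the regular windows and using (6) and Step 2, we get
$$Nr\ge(1-o(1))\sqrt{2\theta\gamma}-o(\sqrt N).$$
Letting $\epsilon\to0$ completes the proof. ∎

### C. Proof of Theorem 2

We begin with an information bound that covers both the clocked link and the header link.

**Proposition 2.** *Consider a policy with finite gap $r$, either on the header link or on the clocked link with $F\le N$ and $N\ge8$. There are $j,u,w\ge0$ with $r\ge\theta u+\mu Dw$ and $j\ge\rho(1-w)$ such that, for all $\delta\in(0,1/2)$,*
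$$j\Big(\ln\frac1\delta+h-\varepsilon(\delta)\Big)\le\frac w\delta+Kr\ln\frac1\delta+\mathcal I. \tag{7}$$
*Here $\mathcal I=jb\ln2$ on the header link, and $\mathcal I=u\ln(N\ln N)+2/\ln N$ on the clocked link. The function $\varepsilon$ depends only on $f$ and tends to $0$ as $\delta\to0$.*

**Proof.** We work on $[0,T]$ with the quantities of Lemma 2. They stay bounded as $T\to\infty$, because the cost is finite.

*Step 1: A score for accurate marking.* Let cycle $c$ have length $T_c$ and marks $a_c(x)\in\{0,1\}$, where $x$ is measured from its start. Define
$$q_c(x)=\frac{1-a_c(x)}\delta\exp\Big(-\frac1\delta\int_x^{T_c}(1-a_c(y))\,dy\Big)\mathbf 1\{x\le T_c\}.$$
On $[0,T_c]$ this is the derivative of the exponential factor, so $\int_0^\infty q_c\le1$. The score of a run is
$$\mathcal E=\prod_c\Big(\delta+(1-\delta)\frac{q_c(X_c)}{f(X_c)}\Big).$$

*Step 2: A scripted database gives a small score.* The *transcript* of a run consists of its number $k$ of refreshes together with the database's choices, namely the lists at the ticks or the sequence of headers. There are countably many transcripts.

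For a fixed transcript $\omega$, run the cache against a database that plays $\omega$ regardless of the updates. Stop at time $T$ or just before refresh number $k+1$, whichever is first. Let $\mathcal E^\omega$ be the score of this run. We claim that $\mathbb E\,\mathcal E^\omega\le1$.

Condition on the seed and on all requests. In the scripted run, $\Pi_c$ affects the cache only through the version number delivered when $c$ ends. Reveal the processes $\Pi_c$ in the order in which their cycles end, taking those still open at the stop in a fixed order. The processes already revealed determine which cycle ends next, its length, and its marks. Its own process is still independent of them. Thus the next factor has conditional mean $\delta+(1-\delta)\int q_c\le1$, which proves the claim.

*Step 3: Summing over transcripts.* Give a transcript with $k$ refreshes the weight
$$p(\omega)=\frac{p_0(\omega)}{(k+1)(k+2)} .$$
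On the header link, let $p_0=2^{-bk}$. On the clocked link, let $p_0$ be the product over ticks of $(1-s)(s/N)^l$, where $l$ is the length of the list and $s=1/\ln N$. In both cases $\sum_\omega p(\omega)\le1$.

The real run coincides with the scripted run of its own transcript $\Omega$. Hence
$$\mathbb E[\mathcal E\,p(\Omega)]\le\sum_\omega p(\omega)\,\mathbb E\,\mathcal E^\omega\le1,$$
and Jensen's inequality gives $\mathbb E\ln\mathcal E\le\mathbb E\ln(1/p(\Omega))$. The factor $(k+1)(k+2)$ contributes only $O(\ln T)$. Using $-\ln(1-s)\le2s$ and $F\le N$ in the clocked case, we obtain
$$\frac{\mathbb E\ln\mathcal E}{NT}\le\mathcal I+o(1)\qquad(T\to\infty). \tag{8}$$

*Step 4: A small gap forces a large score.* Call a cycle *good* if the item expires in it while unmarked, and *bad* otherwise. There are three kinds of bad cycles.

- Cycles cut at $T$. There are at most $N$ of these.
- Cycles ended by a refresh before expiry. There are at most $R(T)/\kappa$ of these.
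- Cycles in which the item expires while marked. An unexpired marked item expires at rate at most $\lambda$ and accrues penalty at rate at least $\mu\kappa$. The expected number of these cycles is therefore at most $\lambda\,\mathbb ER(T)/(\mu\kappa)$.

The expected number of bad cycles is thus at most $N+K\,\mathbb ER(T)$.

Let $w_c$ be the time that the item spends expired and unmarked in cycle $c$. Let $\phi(x)=\min\{-\ln f(x),\ln(1/\delta)\}$, which is bounded because $f\le\lambda$. The logarithm of the factor of cycle $c$ is at least
$$\ln\frac{1-\delta}\delta+\phi(X_c)-\frac{w_c}\delta-3\ln\frac1\delta\cdot\mathbf 1\{c\text{ is bad}\}.$$
For a good cycle, this holds because $q_c(X_c)=\delta^{-1}e^{-w_c/\delta}$. For a bad cycle, the expression is at most $\ln\delta$.

Sum over cycles, apply Wald's identity to $\phi(X_c)$, and compare with (8). Then let $T\to\infty$ along a sequence on which $j,u,w$ converge. This gives (7) with
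$$\varepsilon(\delta)=h-\int f\phi-\ln(1-\delta),$$
which tends to $0$ by monotone convergence. The other two inequalities follow from (3). ∎

**Lower bound of Theorem 2.** Let $L=\ln(N\ln N)$ and $\delta=\theta/(\mu DL)$. Then
$$\frac w\delta+uL=\frac L\theta(\mu Dw+\theta u)\le\frac{Lr}\theta .$$
Substituting this and $j\ge\rho(1-r/(\mu D))$ into (7) yields
$$r\Big(\frac{\ln N}\theta+O(\ln\ln N)\Big)\ge\rho\Big(\ln\ln N+h+\ln\frac{\mu D}\theta-o(1)\Big).$$
Since $(\ln\ln N)^2/\ln N\to0$, this is the required bound.

**The reporting scheme.** The upper bounds of Theorems 2 and 3 use the same scheme. Fix $0<\tau\le\delta/2$, and put $\nu=\tau/\delta$ and $d=\delta+\tau$. We call the intervals between multiples of $\tau$ *frames*.

At time $k\tau$, each expired item not yet reported in its current cycle enters the report $Y_k$ independently with probability $\nu$. The report is delivered by time $(k+1)\tau$. At that time the cache marks its members, and then $Y_{k+1}$ is drawn. A refresh removes the mark, and unmarked items are never refreshed. The means of delivery depends on the link and is specified later.

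In a given cycle, let $S$ be the time from its start to its report, and let $G$ be the number of failed reporting trials. Then $\Pr(G=g)=\nu(1-\nu)^g$ and $0\le S-X\le\tau(G+1)$, where $X$ is the time to expiry. The delay $V=S+\tau-X$ from expiry to marking satisfies $\mathbb EV\le d$ and $\mathbb EV^2\le2d^2$. It is independent of the item's requests and updates after expiry. The expected penalty per cycle for serving expired copies is therefore
$$\mu\,\mathbb E\int_0^V(D+c_a\lambda x)\,dx\le\mu(Dd+c_a\lambda d^2). \tag{9}$$

Let $P$ be the conditional law of $Y_k$ given the past. Let $Q$ be the product law that includes each unreported item with probability $\Pr(S=s\mid S\ge s)$ and excludes all other items. Here $s$ is the item's elapsed cycle time, and the law of $S$ is computed given the start time of its cycle. Both sides know $Q$, and $P\ll Q$. Since both laws are products over items, we can write
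$$\Lambda_k:=\ln\frac{P(Y_k)}{Q(Y_k)}=\sum_n\Lambda_{n,k}.$$

**Proposition 3.** *The reports can be drawn and described by prefix-free binary codewords with the following properties.*

*(i) The $k$-th codeword has length $\ell_k=O(N)$, measured in nats. Moreover, $\ell_k\le\Lambda_k+\zeta_k$, where $\zeta_k\ge0$ and $\mathbb E\zeta_k=O(\ln N)$.*

*(ii) Each $\Lambda_{n,k}$ has nonnegative conditional mean given the past, and $\mathbb E\Lambda_{n,k}^2\le4$.*

*(iii) Given the start time of a cycle, the sum of $\Lambda_{n,k}$ over the complete cycle has mean at most*
$$I:=h-1+\ln\frac1\delta+\lambda d+\nu .$$
*The corresponding sum of absolute values has mean bounded uniformly in the start time.*

**Proof.** (i) We use the construction of [16], [17] on a finite alphabet. The seed supplies fresh independent unit exponentials $\xi_y$, one for each set $y$ of items. Let $Y_k$ minimize $\xi_y/P(y)$, so that $Y_k\sim P$. The database sends the rank $J\le2^N$ of $Y_k$ in the order of increasing $\xi_y/Q(y)$. A fixed-length field giving the number of binary digits of $J$, followed by those digits, takes $\ln J+O(\ln N)$ nats.

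The minimum value $Z$ of $\xi_y/P(y)$ is a unit exponential independent of $Y_k$. Given $Y_k=y$ and $Z$, any other $\xi_{y'}$ equals $P(y')Z$ plus a unit exponential. So $y'$ precedes $y$ with probability at most $Q(y')ZP(y)/Q(y)$. Summing over $y'$ gives $\mathbb E[J\mid Y_k]\le1+e^{\Lambda_k}$. It follows that
$$\mathbb E(\ln J-\Lambda_k)^+\le\mathbb E[Je^{-\Lambda_k}]\le\mathbb Ee^{-\Lambda_k}+1\le2 .$$

(ii) The conditional mean is a relative entropy, hence nonnegative. The item's factors in $P$ and in $Q$ are both true conditional laws of its reporting bit, given different information. For either factor, the squared logarithm of the probability of the realized bit has mean at most $2\max_{0<p\le1}p\ln^2p<2$. Both logarithms are nonpositive, so the square of their difference is at most the sum of their squares.

(iii) Along a cycle, the factors of $P$ multiply to $\nu(1-\nu)^G$. The factors of $Q$ multiply to the probability of the realized value of $S$. The sum therefore has mean $H(S)-H(G)$, where $H$ is entropy. The sum of absolute values has mean at most $H(S)+H(G)$. Direct calculation gives $H(G)\ge\ln(1/\nu)+1-\nu$.

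Let $S'$ be $S$ plus an independent uniform variable on $[0,\tau]$. Its differential entropy is $H(S)+\ln\tau$. We have $S'\ge X$ and $\mathbb E(S'-X)\le d$, and $f(y)\ge f(x)e^{-\lambda(y-x)}$ for $y\ge x$. Gibbs' inequality now gives
$$H(S)+\ln\tau\le-\mathbb E\ln f(S')\le h+\lambda d .$$
Since $\nu=\tau/\delta$, we conclude that $H(S)-H(G)\le I$. ∎

**Upper bound of Theorem 2.** Choose
$$\delta=\frac{\theta}{\mu D\ln N},\qquad \tau=\frac1F\Big\lceil\frac F{\ln^2N}\Big\rceil,\qquad A=\Big\lceil\frac N{\ln^2N}\Big\rceil .$$
Then frames end at ticks, $\tau\ge1/\ln^2N$, and $\tau=o(\delta)$. Also,
$$I=\ln\ln N+h-1+\ln(\mu D/\theta)+o(1).$$
Reserve $A$ items and pull them on every request. This adds $O(1/\ln^2N)$ to the gap. Run the reporting scheme on the other items, which we call *ordinary*.

*Delivery.* The message for $Y_k$ is one selector bit followed by the shorter of two descriptions. The first is the codeword of Proposition 3. The second gives $|Y_k|$ and the rank of $Y_k$ among sets of that size. Since $\binom Ny\tau^y\le e^{N\tau}$, the second takes at most
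$$|Y_k|\ln(1/\tau)+N\tau+O(\ln N)\ \text{ nats}. \tag{10}$$

At time $(k+1)\tau$, the database splits the message into symbols of $\lfloor\log_2A\rfloor$ bits. Both sides know the list that consists of the currently marked ordinary items, in index order, followed by the reserved items. The database sends each symbol by pushing the entry at that position of the list, and the list is updated after each push. Each push carries $L'=\ln N-O(\ln\ln N)$ nats.

*Number of pushes.* Let $j$ count the cycles of ordinary items. By Proposition 3(ii), completing the cycles open at time $T$ can only increase the expected sum of the $\Lambda_{n,k}$. Parts (i) and (iii) then give
$$u\le jI/L'+O(\ln^2N/N).$$
Combining this with (4) and letting $T\to\infty$, we get
$$j\le\rho+o(1),\qquad u\le\frac{\rho(I+o(1))}{\ln N}. \tag{11}$$

*Reserved items are rarely pushed.* Fix a frame boundary $t\ge2$. There are constants $c,c'>0$ such that the following three statements hold with probability $1-O(N^{-c'})$.

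1. At least $3cN$ ordinary items have no request in $[t-1,t]$ and at least $m$ updates in $[t-1,t-\frac12]$. This follows from independence and Chebyshev's inequality.
2. At most $cN$ items fail a reporting trial at every frame boundary in $[t-\frac12,t-2\tau]$. Each item does so with probability at most $(1-\nu)^{1/(2\tau)-2}=O(N^{-\mu D/(2\theta)})$, so Markov's inequality applies.
3. At most $cN$ pushes occur in $[t-1,t]$. Two reports of the same item are separated by an update. By Chebyshev's inequality, the reports drawn in $[t-2,t]$ therefore have total size $O(N)$, except with probability $O(1/N)$. By (10), they need $O(N\ln\ln N/\ln N)$ pushes.

An item counted in statement 1 that is neither counted in statement 2 nor pushed in $[t-1,t]$ is marked throughout the pushes at time $t$. At least $cN>A$ items are of this kind when $N$ is large, so no reserved item is pushed at $t$. A tick never has more than $O(N)$ pushes. Pushes of reserved items therefore add $O(N^{-c'}/\tau)=o(1/\ln N)$ to the gap.

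*Total.* Every other push refreshes an expired item and has penalty exactly $\theta$. By (9) and (11), the gap is at most
$$\theta u+j\mu(Dd+c_a\lambda d^2)+o\Big(\frac1{\ln N}\Big)\le\frac{\theta\rho}{\ln N}\big(I+1+o(1)\big),$$
which matches the lower bound. ∎

### D. Proof of Theorem 3

Policies for disjoint catalogs can run side by side, so $N\Gamma^H_{N,b}$ is subadditive in $N$. By Fekete's lemma, the limit exists and equals the infimum.

**Lower bound.** Apply Proposition 2 with $\delta=e^{h-1}2^{-b}$, for which $\ln(1/\delta)+h=b\ln2+1$. Inequality (7) becomes
$$j(1-\varepsilon(\delta))\le\frac w\delta+Kr\ln\frac1\delta .$$
Using $j\ge\rho(1-w)$ and $w\le r/(\mu D)$, we obtain
$$\rho\mu D\delta\,(1-\varepsilon(\delta))\le r\Big(1+O\Big(\delta\ln\frac1\delta\Big)\Big).$$
This is the required bound, and it is uniform in $N$.

**Upper bound.** Let $\delta$ satisfy the condition for (2), and take $\tau$ small enough that $I\le b\ln2$. Keep $b$, $\delta$ and $\tau$ fixed as $N$ grows. Reserve one item, pull it on every request, and run the reporting scheme on the others.

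The headers of the ordinary pulls during $(k\tau,(k+1)\tau)$ carry the codeword for $Y_k$. If the codeword is incomplete at the end of the frame, the cache pulls the reserved item until it is complete. The cache can recognize completion because the code is prefix-free. Every report thus arrives on time, and the ordinary items evolve as independent, identically distributed processes.

Let $\chi_{n,k}\in\{0,1\}$ count the pulls of ordinary item $n$ in frame $k$, and put
$$Z_{n,k}=\Lambda_{n,k}-\chi_{n,k}\,b\ln2 .$$
By Proposition 3(i), the number of extra pulls at the end of the frame is at most
$$1+\frac{\big(\sum_nZ_{n,k}\big)^++\zeta_k}{b\ln2}.$$

The marking times of an item form a delayed renewal sequence on the frame grid. Its period has finite mean, and it is aperiodic because every period of at least two frames has positive probability. Each period contains exactly one pull and the terms $\Lambda_{n,k}$ of exactly one cycle. By Proposition 3(iii), the sum of $Z_{n,k}$ over a period has mean at most $I-b\ln2\le0$, and the sum of $|Z_{n,k}|$ has finite mean. The discrete key renewal theorem gives $\lim_k\mathbb EZ_{n,k}\le0$.

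For each $k$, the variables $Z_{n,k}$ are independent over $n$. Their second moments are uniformly bounded by Proposition 3(ii). Hence
$$\limsup_{k\to\infty}\ \mathbb E\Big(\sum_nZ_{n,k}\Big)^+=O(\sqrt N),$$
and the reserved item adds only $O(N^{-1/2})$ to the gap.

Ordinary items have no unsolicited refreshes, so their cycle rate is at most $\rho$ by (4). Inequality (9) now gives
$$\Gamma^H_b\le\rho\mu(Dd+c_a\lambda d^2).$$
Letting $\tau\to0$ proves (2). Finally, for each fixed $\epsilon>0$, the choice $\delta=(1+\epsilon)e^{h-1}2^{-b}$ is admissible for all large $b$. This matches the lower bound and completes the proof. ∎
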